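\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\DeclareMathOperator{\SUM}{SUM}
\newcommand{\cl}{\mathsf{cl}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\FF}{\mathbb{F}_2}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\db}{\mathit{db}}

\title{The Cost of Relaxing Sum Constraints\\ in Closed Pattern Mining}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Cost of Relaxing Sum Constraints}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The itemsets that satisfy a constraint can be recovered from their closures. To mine these closures,
Jeudy and Rioult replace the constraint by a \emph{good relaxation}, a test that accepts all of them
and possibly other closed itemsets. For non-monotonic sum constraints they found only the test that
accepts everything.

We determine how selective an efficient relaxation can be. If the database has $n$ objects and $R$
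closures are needed, we give a polynomial-time relaxation of any sum constraint that accepts at most
$R^{1+\ln n}$ closed itemsets. The logarithmic exponent is necessary, already for the constraint
$|A|\le k$. If noisy 3-XOR is subexponentially hard, every polynomial-time relaxation accepts
$S^{\Omega(\log n)}$ closed itemsets on some databases, where $S\ge R$ is the number of all solutions,
closed or not. For sum-of-squares relaxations of degree $n^{\Omega(1)}$ we prove such a bound without
any hypothesis, and with the optimal leading constant.
\end{abstract}

\section{Introduction}

When a database has few objects and many attributes, it is natural to search among sets of objects.
Such a search sees only closed itemsets. This causes a difficulty in constrained mining, because an
itemset may satisfy a constraint that its closure violates.

Jeudy and Rioult~\cite{jr} solve the difficulty in three steps. They relax the constraint, mine the
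closed itemsets that satisfy the relaxed constraint, and regenerate the solutions from them. The
second step is efficient only if the relaxation accepts few superfluous closed itemsets. They give
relaxations for frequency, inclusion, minimum and maximum constraints. For non-monotonic sum
constraints~\cite{ng}, such as a bound on the total price or on the length of an itemset, they report
none other than the constant ``true''.

Later work changed the notion of closedness to suit the constraint~\cite{bl,sc08}, proved hardness for
a modified notion~\cite{bbl}, or derived monotonic and anti-monotonic relaxations from the syntax of a
constraint~\cite{sc09}. We know of no earlier guarantee on the number of closed itemsets accepted by an
efficient good relaxation of a sum constraint.

The closest lower bounds concern set cover. A closed itemset is the closure of at most $k$ attributes
exactly when a certain set of objects has a cover of size $k$. Set cover is hard to approximate within
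$(1-\varepsilon)\ln n$~\cite{feige98,ds}, and logarithmic gaps are known for lift-and-project
hierarchies~\cite{aat,cfg}. These results force a relaxation to accept \emph{one} superfluous closed
itemset. They leave open whether the superfluous ones can be kept fewer than the solutions, in which
case they would be harmless. To exclude this we need a single database in which the hard instances of
set cover far outnumber all the itemsets of size at most $k$.

\noindent We consider three questions.
\begin{enumerate}
\item Does every sum constraint have an efficient relaxation whose size is bounded in terms of the
number $R$ of closures that are needed?
\item Can a polynomial-time relaxation have size polynomial in $R$, or at least in the number $S$ of
solutions?
\item Without any complexity hypothesis, can strong semidefinite programs improve on greedy covering?
\end{enumerate}
The answer to the first is yes. The answer to the second is no, under standard average-case
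hypotheses. The answer to the third is no in the worst case, up to lower-order terms in the exponent.
Table~\ref{tab:results} gives the bounds.

\begin{table}
\caption{The number $Q$ of accepted closed itemsets. Here $n$ is the number of objects and
$\lambda=\ln(n/\ln R)$. The lower bounds hold on suitable databases for the constraint $|A|\le k$.}
\label{tab:results}
\centering\small
\begin{tabular}{l@{\quad}l@{\quad}l}
Relaxation & Bound & Hypothesis\\\hline
covering (Th.~\ref{th:upper}) & $Q\le R^{\lambda+\ln(1+\lambda)+3}$ & none\\
polynomial time (Th.~\ref{th:poly}) & $Q\ge R^{0.48\lambda}$, $Q\ge S^{\Omega(\log n)}$ & subexponential 3-XOR\\
polynomial time (Th.~\ref{th:poly}) & $Q\ge S^{c}$, any fixed $c$ & polynomial 3-XOR\\
sum of squares (Th.~\ref{th:sos}) & $Q\ge R^{(1-\varepsilon)\lambda}$, $Q\ge S^{\Omega(\log n)}$ & none\\\hline
\end{tabular}
\end{table}

Section~\ref{sec:def} fixes the notation. Sections~\ref{sec:upper}, \ref{sec:poly} and~\ref{sec:sos}
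treat the three questions in turn, and Sec.~\ref{sec:concl} states what remains open.

\section{Definitions}
\label{sec:def}

A \textbf{database} is a relation between $m$ attributes and $n$ objects, given as a Boolean matrix.
An attribute \textbf{excludes} the objects to which it is not related. For an itemset $A$, the
\textbf{support set} $g(A)$ consists of the objects excluded by no attribute of $A$. For an object set
$Z$, the itemset $f(Z)$ consists of the attributes that exclude no object of $Z$.

The \textbf{closure} of $A$ is $\cl(A)=f(g(A))$. An itemset $X$ is \textbf{closed} if $\cl(X)=X$, and an
object set $Z$ is closed if $g(f(Z))=Z$. The maps $f$ and $g$ are inverse bijections between the closed
sets of the two kinds, and $g(\cl(A))=g(A)$. We write $[N]=\{1,\dots,N\}$.

\subsection{Constraints and Relaxations}

Give each attribute an integer value of any sign, written in binary, and let $\SUM(A)$ be the total
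value of $A$. A \textbf{sum constraint} has the form $\SUM(A)\le\alpha$. Comparisons by $<$, $\ge$ and
$>$ reduce to this form by shifting $\alpha$ and changing signs. When all values are $1$ we obtain the
\textbf{length constraint} $|A|\le k$.

\begin{definition}[Good relaxation~\cite{jr}]
A constraint $\CC'$ is a good relaxation of $\CC$ if $\CC(A)$ implies $\CC'(\cl(A))$ for every
itemset $A$.
\end{definition}

A relaxation is \textbf{polynomial-time} if one algorithm evaluates it in polynomial time, given the
database, the parameters of $\CC$ and a closed itemset. Our lower bound also allows random bits, drawn
once for the database. The relaxation must then be good for every value of these bits.

\subsection{Size of a Relaxation}

For a database, a constraint $\CC$ and a good relaxation $\CC'$, we use three numbers:
\begin{itemize}
\item $S$ is the number of itemsets that satisfy $\CC$, called the \textbf{solutions};
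\item $R$ is the number of distinct closures of solutions;
\item $Q$ is the number of closed itemsets accepted by $\CC'$ (its expectation, if $\CC'$ is randomized).
\end{itemize}
Thus $R\le S$ and $R\le Q$. A relaxation is optimal in the sense of~\cite{jr} when $Q=R$. When $R\ge2$
we put
\[
\lambda=\ln\frac{n}{\ln R},
\]
which is positive because $R\le 2^n$.

\begin{example}\label{ex:db}
Let the objects $o_1,o_2,o_3$ have the attributes $a_1a_2$, $a_2a_3$ and $a_3a_4$ respectively. For
$|A|\le1$ there are $S=5$ solutions. Their closures are $\emptyset$, $a_1a_2$, $a_2$, $a_3$ and
$a_3a_4$, so $R=5$. The other closed itemsets are $a_2a_3$ and $a_1a_2a_3a_4$.
\end{example}

We shall use the standard estimate
\begin{equation}\label{eq:binom}
\sum_{i\le x}\binom{p}{i}\le (ep/x)^x\qquad(0<x\le p),
\end{equation}
and the following way of comparing $Q$ with both $S$ and $R$.

\begin{property}\label{prop:compare}
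Let $R\ge2$ and $c>0$. If $\ln S\le\sigma\le n/e$ and $\ln Q\ge c\,\sigma\ln(n/\sigma)$, then
$Q\ge S^{c\ln(n/\sigma)}$ and $Q\ge R^{c\lambda}$. Moreover $\lambda\ge\ln(n/\sigma)$.
\end{property}
\begin{proof}
We have $\ln R\le\ln S\le\sigma$, and $x\ln(n/x)$ is increasing on $(0,n/e]$. \qed
\end{proof}

\section{Relaxation of Sum Constraints}
\label{sec:upper}

This section answers question~1. We accept a closed itemset only if we can write it as the closure of
a union of a few solutions.

\subsection{Definition and Properties}

We use the algorithm of Khuller, Moss and Naor~\cite{kmn}. Given sets with non-negative costs and a
budget, it selects in polynomial time a subfamily within the budget that covers at least $1-1/e$ times
as many elements as the best such subfamily.

\begin{definition}[Covering relaxation]\label{def:cover}
Let $X$ be a closed itemset and $P$ the set of its attributes of negative value. Reject $X$ if
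$\SUM(P)>\alpha$. Otherwise put $U_0=g(P)\setminus g(X)$ and $T=\lfloor\ln n\rfloor+1$, and perform the
following round for $j=1,\dots,T$.
\begin{enumerate}
\item Apply the algorithm of~\cite{kmn} with budget $\alpha-\SUM(P)$ to select $B_j\subseteq X\setminus P$.
An attribute costs its value and covers the objects of $U_{j-1}$ that it excludes.
\item Put $U_j=U_{j-1}\cap g(B_j)$, and reject $X$ if $|U_j|>|U_{j-1}|/e$.
\end{enumerate}
Accept $X$ if it passes all rounds.
\end{definition}

\begin{theorem}\label{th:upper}
The covering relaxation is a deterministic polynomial-time good relaxation of $\SUM(A)\le\alpha$. It
satisfies $Q\le R^{1+\ln n}$ and, when $R\ge2$,
\[
Q\le R^{\lambda+\ln(1+\lambda)+3}.
\]
\end{theorem}
\begin{proof}
The running time is clear. Let $X=\cl(A)$ for a solution $A$. Adding attributes of negative value
preserves the constraint, so $A\cup P$ is a solution. Hence $A\setminus P$ fits in the budget, which is
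therefore non-negative. Since $g(A\cup P)=g(X)$, the itemset $A\setminus P$ excludes all of $U_0$. In
each round the optimum thus covers all of $U_{j-1}$, and $X$ is accepted.

Now let $X$ be any accepted closed itemset. Each $A_j=P\cup B_j$ is a solution, so $g(A_j)$ is one of
$R$ possible sets. For $1\le t\le T$ we have
\[
g(X)=\bigl(g(A_1)\cap\dots\cap g(A_t)\bigr)\setminus U_t,\qquad |U_t|\le ne^{-t}.
\]
The set $g(X)$ determines $X$. As $U_T$ is empty, $Q\le R^T$. For general $t\le T$, counting the
possible sets $U_t$ with~\eqref{eq:binom} gives
\[
Q\le R^t\exp\bigl((t+1)ne^{-t}\bigr).
\]
This also holds for $t>T$, since $Q\le R^T$. Take $t=\lceil\lambda+\ln(1+\lambda)\rceil$. Then
$ne^{-t}\le(\ln R)/(1+\lambda)$ and $t+1\le2(1+\lambda)$, so $Q\le R^{t+2}$. \qed
\end{proof}

\begin{example}
In Ex.~\ref{ex:db}, the itemset $a_2a_3$ has $U_0=\{o_1,o_3\}$. The first round leaves one object, and
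$1>2/e$, so it is rejected. For $a_1a_2a_3a_4$, the attribute $a_1$ leaves one object out of three and
$a_3$ then leaves none, so it is accepted. Thus $Q=6$.
\end{example}

\subsection{Pushing the Relaxation}

For the length constraint, the classical greedy rule~\cite{johnson} can replace the algorithm
of~\cite{kmn}, and the relaxation can then prune the search. The \textbf{greedy sequence} of a closed
itemset $X$ is built by repeatedly taking the attribute of $X$ that excludes the most new objects, until
the support set is $g(X)$. Ties are broken by a fixed order.

Let $B_j$ be the $j$-th group of $k$ attributes of this sequence (shorter or empty at the end). If $X$
is the closure of a solution, every step excludes at least a fraction $1/k$ of what is left of $U_0$.
Since $(1-1/k)^k\le1/e$, Theorem~\ref{th:upper} holds for this version too.

\begin{proposition}
The closed itemsets accepted by the greedy version can be listed with polynomial delay and
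polynomial space.
\end{proposition}
\begin{proof}
Let $X\ne\cl(\emptyset)$ be accepted, with greedy sequence $a_1,\dots,a_i$, and put
$Y=\cl(a_1\dots a_{i-1})$. We have $\{a_1,\dots,a_{i-1}\}\subseteq Y\subseteq X$, so the greedy sequence
of $Y$ is $a_1,\dots,a_{i-1}$. If $a_i$ excludes $r$ new objects, passing from $X$ to $Y$ replaces each
$|U_j|$ by $\max(|U_j|-r,0)$. This preserves the inequalities $|U_j|\le|U_{j-1}|/e$, so $Y$ is accepted.

The accepted itemsets therefore form a tree of depth at most $n$. The children of $Y$ are found by
computing the greedy sequences of the at most $m$ sets $\cl(Y\cup\{a\})$. A depth-first traversal, as
in reverse search~\cite{af}, gives the result. \qed
\end{proof}

\section{Polynomial-Time Relaxations}
\label{sec:poly}

We turn to question~2. We build a database together with an object set $Z$. In one case $Z$ is the
support set of a solution, so a good relaxation must accept $f(Z)$. In the other case $Z$ is
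independent of the database and uniform in a very large family, so a selective relaxation usually
rejects $f(Z)$. The two cases will be computationally indistinguishable.

\subsection{Noisy Parity Equations}

An instance of \textbf{noisy 3-XOR} with parameters $(N,J,\eta)$ is a pair $(H,b)$. The list $H$ consists
of $J$ independent uniform triples $(v_{j1},v_{j2},v_{j3})$ of distinct elements of $[N]$. The vector
$b\in\FF^J$ is either \textbf{uniform} or \textbf{planted}. In the planted case
\[
b_j=x_{v_{j1}}+x_{v_{j2}}+x_{v_{j3}}+\nu_j,
\]
where $x\in\FF^N$ is uniform and the $\nu_j$ are independent bits equal to $1$ with probability $\eta$.
The \textbf{advantage} of a randomized algorithm is the difference between its acceptance probabilities
in the two cases. We consider two hypotheses.

\begin{description}
\item[Polynomial hypothesis.] For every fixed integer $\Delta\ge1$ and every fixed $\eta\in(0,1/2]$,
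each polynomial-time algorithm has advantage $o(1)$ for $J=\Delta N$.
\item[Subexponential hypothesis.] For some $\delta\in(0,1)$, each algorithm running in time
$2^{N^\delta}$ has advantage at most $N^{-\delta}$, whenever $N$ is large, $J\le N^{1+\delta}$ and
$N^{-\delta}\le\eta\le1/2$.
\end{description}

These are usual forms of the sparse learning parity with noise assumption, which originates
in~\cite{feige02,alekhnovich}; see also~\cite{abw}. The known polynomial-time attacks need about
$N^{3/2}$ equations or a noise rate below about $N^{-1/2}$~\cite{bangachev}. For us an arbitrarily
small $\delta$ suffices.

\subsection{Construction of the Database}

Let $L$ be a large integer and put
\[
J=L^2N,\qquad \eta=L^{-5},\qquad d=\lceil 3L^2+3L^{3/2}\rceil,\qquad k=N+\lfloor N/L\rfloor .
\]
A triple $j$ of $H$ is \textbf{overloaded} if one of its elements occurs in more than $d$ triples. If $j$
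is not overloaded, let $s_{jt}\in[d]$ be the rank of $j$ among the triples that contain $v_{jt}$.
Distinct pairs $(j,t)$ give distinct pairs $(v_{jt},s_{jt})$.

\begin{definition}
Let $u=(u_{j\ell t})$ be a family of bits indexed by $[J]\times[L]\times[3]$. The database $\db(H,u)$
has the $n=JL$ objects $(j,\ell)\in[J]\times[L]$ and two kinds of attributes.
\begin{itemize}
\item There is a \textbf{main attribute} $(v,x,w)$ for each $v\in[N]$, $x\in\FF^L$ and $w\in\FF^d$. It
excludes $(j,\ell)$ exactly when $j$ is not overloaded and, for some $t$,
\[
v=v_{jt}\quad\text{and}\quad x_\ell+w_{s_{jt}}+u_{j\ell t}=1 .
\]
\item For each object there is a \textbf{patch attribute}, which excludes only this object.
\end{itemize}
\end{definition}

The patch attributes make every object set closed. Our set $Z$ will contain one object from each group
$\{j\}\times[L]$. Three bits of the vectors $w$ will suffice to keep this object in the support set,
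although choosing it takes $\log_2L$ bits. This ratio is the source of the exponent.

Fix a good relaxation of $|A|\le k$. Given $H$ and vectors $b^1,\dots,b^L\in\FF^J$, consider the
following \textbf{test}.
\begin{enumerate}
\item Draw $z_1,\dots,z_J$ independently and uniformly in $[L]$. Put $Z=\{(j,z_j)\mid j\in[J]\}$.
\item Draw $u$ uniformly subject to
\begin{equation}\label{eq:share}
u_{j\ell1}+u_{j\ell2}+u_{j\ell3}=b^\ell_j+\mathbf{1}[\ell=z_j]\qquad\text{for all }j,\ell .
\end{equation}
\item Accept if the relaxation accepts $f(Z)$ in $\db(H,u)$.
\end{enumerate}
Let $Q^*$ be the largest value of $Q$ over all databases $\db(H,u)$ with these parameters.

\begin{proposition}\label{prop:null}
If $b^1,\dots,b^L$ are uniform and independent, the test accepts with probability at most $Q^*/L^J$.
\end{proposition}
\begin{proof}
Given $H$ and $Z$, the right-hand sides of~\eqref{eq:share} are independent uniform bits, so $u$ is
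uniform. Hence $Z$ is independent of the database. It is uniform among $L^J$ closed object sets, and
these have distinct images under $f$. \qed
\end{proof}

\begin{proposition}\label{prop:planted}
Let $H$ be random and let $b^1,\dots,b^L$ be planted independently on this same $H$. If $L$ is large
enough, the test accepts with probability at least $1-3/L$.
\end{proposition}
\begin{proof}
Let $x^\ell$ and $\nu^\ell$ be the assignment and the noise of $b^\ell$. For $v\in[N]$ put
$x(v)=(x^1_v,\dots,x^L_v)$. Define vectors $w(v)\in\FF^d$ by
\[
w(v_{jt})_{s_{jt}}=x^{z_j}_{v_{jt}}+u_{jz_jt}
\]
for every triple $j$ that is not overloaded and every $t$, with all other coordinates zero. Let $A_0$
consist of the $N$ attributes $(v,x(v),w(v))$.

If $j$ is overloaded, $A_0$ excludes no object $(j,\ell)$. Otherwise it excludes $(j,\ell)$ exactly when
one of the three bits
\[
x^\ell_{v_{jt}}+u_{j\ell t}+x^{z_j}_{v_{jt}}+u_{jz_jt}\qquad(t=1,2,3)
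\]
equals $1$. For $\ell=z_j$ all three vanish, so $Z\subseteq g(A_0)$. For $\ell\ne z_j$,
equation~\eqref{eq:share} shows that their sum is $\nu^\ell_j+\nu^{z_j}_j+1$. As in~\cite{feige02}, an
odd sum forces one of the bits to be $1$. Thus $(j,\ell)$ can lie in $g(A_0)\setminus Z$ only if $j$ is
overloaded, or $\nu^\ell_j=1$, or $\nu^{z_j}_j=1$.

Each element of triple $j$ occurs in a binomial number of other triples, of mean at most $3L^2$. By the
Chernoff bound this number reaches $d\ge(1+L^{-1/2})\,3L^2$ with probability at most $e^{-L}$. For large
$L$, the expected size of $g(A_0)\setminus Z$ is therefore at most
\[
JL\,(3e^{-L}+2L^{-5})\le 3N/L^2 .
\]
By Markov's inequality this size is at most $N/L$ with probability at least $1-3/L$. In that case add to
$A_0$ the patch attributes of the objects of $g(A_0)\setminus Z$. The resulting itemset $A$ has
$|A|\le k$ and $g(A)=Z$. So $f(Z)=\cl(A)$, and a good relaxation accepts it. \qed
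\end{proof}

\begin{theorem}\label{th:poly}
Consider any polynomial-time good relaxation of the length constraint.
\begin{enumerate}
\item Under the subexponential hypothesis, there are databases and bounds $k$, with $n\to\infty$ and
$\lambda=\Theta(\log n)$, on which
\[
Q\ge S^{c\ln n}\qquad\text{and}\qquad Q\ge R^{0.48\lambda}.
\]
The constant $c>0$ depends only on $\delta$.
\item Under the polynomial hypothesis, for every constant $c$ there are databases and bounds $k$, with
$n\to\infty$ and $m=O(n)$, on which $Q\ge S^c$.
\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that $L$ is large and $Q^*<L^J/4$. Let $p_i$ be the acceptance probability of the test when
$b^1,\dots,b^i$ are planted and the other vectors are uniform. Propositions~\ref{prop:null}
and~\ref{prop:planted} give $p_L-p_0\ge1/2$.

Given an instance $(H,b)$, choose $i\in[L]$ uniformly and set $b^i=b$. Generate planted vectors
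$b^1,\dots,b^{i-1}$ on $H$ and uniform vectors $b^{i+1},\dots,b^L$, and run the test. This algorithm has
advantage
\[
\frac1L\sum_{i=1}^L(p_i-p_{i-1})\ge\frac1{2L}.
\]
The database has $m=N2^{L+d}+L^3N\le N2^{L+d+1}$ attributes, so the running time is $2^{O(L^2)}N^{O(1)}$.

For constant $L$, such an advantage for infinitely many $N$ contradicts the polynomial hypothesis. For
$L=\lfloor N^{\delta/5}\rfloor$ and large $N$ it contradicts the subexponential hypothesis: we have
$J\le N^{1+\delta}$, $\eta\ge N^{-\delta}$ and $1/(2L)>N^{-\delta}$, and the time is below
$2^{N^\delta}$. In either case, for all large $N$, some database $\db(H,u)$ has $Q\ge L^J/4$.

It remains to count the solutions. By~\eqref{eq:binom} and $k\ge N$,
\[
\ln S\le k\ln(em/k)\le\sigma,\qquad\text{where }\ \sigma=k\ln\bigl(e\,2^{L+d+1}\bigr).
\]
As $L\to\infty$ we have $\sigma=(3\ln2+o(1))J$, uniformly in $N$. For large $L$ this gives
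$L/3\le n/\sigma\le L$. Since $0.48\cdot3\ln2<1$, it also gives
\[
\ln Q\ge J\ln L-\ln4\ge0.48\,\sigma\ln(n/\sigma).
\]
Property~\ref{prop:compare} yields $Q\ge R^{0.48\lambda}$, $Q\ge S^{0.48\ln(L/3)}$ and
$\lambda\ge\ln(L/3)$. In part~1 we have $n=L^3N\le N^2$, so $\ln(L/3)\ge(\delta/11)\ln n$ for large $N$.
For part~2, choose a large constant $L$ with $0.48\ln(L/3)\ge c$. \qed
\end{proof}

In these databases $S\ge2^N$, while the input has size $2^{o(N)}$. Allowing an extra factor polynomial
in the input size therefore does not evade the bounds.

\subsection{The Need for an Average-Case Hypothesis}

One might hope to assume only $\mathrm{P}\ne\mathrm{NP}$. The next proposition shows what this would
involve. A \textbf{range test} is a polynomial-time algorithm that receives a Boolean circuit $G$ from
$s$ bits to $2s$ bits and a string of $2s$ bits. For each $G$, it must accept every output of $G$ and
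at most half of all strings.

The non-existence of range tests is a cryptographic statement: it says that hitting set generators with
auxiliary input exist. To our knowledge it has not been derived from the worst-case hardness of NP
(see~\cite{nanashima}). The hashing step below is similar to the use of extractors in~\cite{rwz}.

\begin{proposition}
If a range test exists, the length constraint has a randomized polynomial-time good relaxation with
$Q\le64S^2+1$.
\end{proposition}
\begin{proof}
The case $S=1$ is trivial. Otherwise let $s=\lceil\log_2S\rceil$. Lexicographic unranking gives a
polynomial-size circuit $i\mapsto A_i$ from $\{0,1\}^s$ onto the solutions. View object sets as vectors
of $\FF^n$. For a uniform linear map $h:\FF^n\to\FF^{2s}$, put $G_h(i)=h(g(A_i))$. Accept a closed
itemset $X$ if the range test accepts $(G_h,h(g(X)))$ for each of $3n$ independent maps $h$. This
relaxation is always good.

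Suppose that at least $2^{2s+4}$ closed itemsets survive the maps used so far. Let $X$ be uniform among
them and let $h$ be the next map. By the leftover hash lemma~\cite{hill}, the pair $(h,h(g(X)))$ is
within statistical distance $\frac12\sqrt{2^{2s}/2^{2s+4}}=\frac18$ of uniform. In expectation, at most
a fraction $5/8$ of these itemsets survives $h$.

Let $Y_j$ be the number of survivors after $j$ maps if this number is at least $2^{2s+4}$, and $0$
otherwise. Then $\mathbb{E}\,Y_{3n}\le2^n(5/8)^{3n}<1$. Hence $Q\le2^{2s+4}+1\le64S^2+1$. \qed
\end{proof}

So the conclusion of either part of Theorem~\ref{th:poly} itself implies that range tests do not exist.

\section{Sum-of-Squares Relaxations}
\label{sec:sos}

We now answer question~3. The bound of this section is unconditional, uses polynomially many
attributes, and matches the leading constant of Theorem~\ref{th:upper}.

\subsection{Definition and Properties}

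A closed itemset $X$ is the closure of at most $k$ attributes exactly when the following system, in the
variables $y_a$ for $a\in X$, has a solution:
\begin{equation}\label{eq:ip}
y_a^2=y_a,\qquad \sum_{a\in X}y_a\le k,\qquad
\sum_{\substack{a\in X\\ a\text{ excludes }o}}y_a\ge1\quad\text{for all }o\notin g(X).
\end{equation}
A \textbf{pseudo-expectation} of degree $D$ is a linear form $\pE$ on the real polynomials of degree at
most $D$, with $\pE[1]=1$ and $\pE[q^2]\ge0$. It satisfies an identity $p=0$ if $\pE[pq]=0$, and an
inequality $p\ge0$ if $\pE[pq^2]\ge0$. In each case $q$ ranges over the polynomials that keep the degree
at most $D$.

\begin{definition}
The sum-of-squares relaxation of degree $D$ accepts $X$ if some pseudo-expectation of degree $D$
satisfies~\eqref{eq:ip}.
\end{definition}

This relaxation is good, since evaluation at a solution of~\eqref{eq:ip} is a pseudo-expectation. It is a
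semidefinite program of size $n\,m^{O(D)}$, and for $D\ge2$ it is at least as selective as the linear
program for set cover.

A distribution on $\Omega^V$ is \textbf{$t$-wise uniform} if its marginal on any $t$ coordinates is
uniform. We use the main technical theorem of Kothari, Mori, O'Donnell and
Witmer~\cite[Sec.~2]{kmow}; see also~\cite[Sec.~3.1]{kos}. We state it for their parameters $\zeta=1/2$
and $\mathrm{SMALL}=r$. Condition~\eqref{eq:plaus} implies their plausibility assumption, because
deleting elements from the sets $V_v$ cannot increase its left-hand side.

\begin{proposition}[\cite{kmow}]\label{prop:kmow}
Let $\Omega$ be a finite alphabet, $V$ a finite set, $\tau\ge3$ and $r\le|V|/2$. Let
$V_1,\dots,V_N\subseteq V$ satisfy $\tau\le|V_v|\le r/2$, and let $\mu_v$ be a $(\tau-1)$-wise uniform
distribution on $\Omega^{V_v}$. Suppose that every $I\subseteq[N]$ with $|I|\le2r$ satisfies
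\begin{equation}\label{eq:plaus}
\sum_{v\in I}|V_v|-\Bigl|\bigcup_{v\in I}V_v\Bigr|\le\frac{\tau-1/2}{2}\,|I| .
\end{equation}
Then there is a pseudo-expectation of degree $\lfloor r/6\rfloor$, in variables $\xi_{o,t}$ for $o\in V$
and $t\in\Omega$, that satisfies $\xi_{o,t}^2=\xi_{o,t}$, $\xi_{o,t}\xi_{o,t'}=0$ for $t\ne t'$,
$\sum_t\xi_{o,t}=1$, and
\[
\sum_{\pi\in\mathrm{supp}(\mu_v)}\ \prod_{o\in V_v}\xi_{o,\pi(o)}=1\qquad\text{for all }v\in[N].
\]
\end{proposition}

We also need a weak form of a result of Austrin and H{\aa}stad~\cite{ah}. We prove it in order to have
the error probability that we need.

\begin{proposition}\label{prop:support}
Fix $K\ge2$ and $t\ge1$. Let $t\le d\le n$ and $M\ge n^{2t+1}$. With probability $1-e^{-\Omega(n)}$, some
$t$-wise uniform distribution is supported on $M$ independent uniform vectors
$\pi_1,\dots,\pi_M\in\ZZ_K^d$.
\end{proposition}
\begin{proof}
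Let $\chi_0=1,\chi_1,\dots$ be the characters of $\ZZ_K^d$ that depend on at most $t$ coordinates. There
are at most $\Lambda=(Kn)^t$ of them. Put
$G_{ij}=\frac1M\sum_p\chi_i(\pi_p)\overline{\chi_j(\pi_p)}$. The diagonal entries are $1$ and the others
have mean $0$. By Hoeffding's inequality, all off-diagonal entries have modulus at most $1/(4\Lambda)$,
except with probability $4\Lambda^2e^{-M/(64\Lambda^2)}=e^{-\Omega(n)}$.

In that case $G$ differs from the identity by at most $1/4$ in the $\ell_1$ operator norm. So, with
$e_0$ the first unit vector, the solution of $Gc=e_0$ satisfies $\|c-e_0\|_1\le1/3$. The weights
$\omega_p=\frac1M\sum_jc_j\overline{\chi_j(\pi_p)}$ have positive real parts, and
$\sum_p\omega_p\chi_i(\pi_p)=\mathbf{1}[i=0]$. Our family of characters is closed under conjugation, so
the real parts satisfy the same equations. They form the required distribution. \qed
\end{proof}

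\subsection{Construction of the Database}

Each object will choose $K$ blocks of attributes, and an attribute of these blocks will exclude it with
probability $1/K$, as in the partition systems of~\cite{feige98}. Keeping the object in the support set
thins each of its $K$ blocks by a factor $1-1/K$. The total cost is a factor close to $e$, in place of
the factor $2^3$ paid in Sec.~\ref{sec:poly}.

\begin{theorem}\label{th:sos}
Fix $\varepsilon\in(0,1)$ and $\beta\in(2/3,1)$, and put $\theta=\beta-2/3$. For every large $n$ there is
a database with $n$ objects and $n^{O(1)}$ attributes on which, for $k=\lceil n^\beta\rceil$, the
sum-of-squares relaxation of degree $\lceil n^\theta\rceil$ has
\[
Q\ge R^{(1-\varepsilon)\lambda}\qquad\text{and}\qquad Q\ge S^{(1-\varepsilon)(1-\beta)\ln n}.
\]
On these databases $\lambda=\Theta(\log n)$.
\end{theorem}

\begin{proof}
Fix the constants $\gamma=\varepsilon/6$, $K=\lceil1+1/\gamma\rceil$, $B=\lceil2/\theta\rceil$ and
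$\tau=2KB+1$, and a sufficiently large integer $C\ge2\tau/\gamma$. Put
\[
N=k,\qquad W=n^C,\qquad J=\lfloor(1-3\gamma)N\ln W\rfloor,\qquad r=\lfloor n^{1/3+\theta}\rfloor .
\]
There are $N$ blocks of $W$ attributes each. Each object independently chooses a uniform list of $K$
distinct blocks, indexed by $t\in\ZZ_K$. For each object $o$ and each attribute $a$ in one of its blocks,
draw an independent uniform label $\varphi_a(o)\in\ZZ_K$. The attribute $a$ excludes $o$ exactly when,
for some $t$, it lies in the $t$-th block of $o$ and $\varphi_a(o)=t$.

Let $Z$ be a uniform set of $J$ objects, independent of the database, and let $V$ be its complement. Note
that $J=o(n)$. Let $V_v$ be the set of objects of $V$ that choose block $v$. We show that, with
probability $1-o(1)$, the set $Z$ is closed and $f(Z)$ is accepted.

\smallskip\noindent\emph{Step 1: the sets $V_v$ overlap little.}
By the Chernoff bound, with probability $1-o(1)$ all sizes $|V_v|$ lie between $Kn/(2N)$ and $2Kn/N$.
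They are then $\Theta(n^{1/3-\theta})$, hence between $\tau$ and $r/2$.

Fix a set of $i\le2r$ blocks. An object chooses at least two of them with probability at most
$(Ki/N)^2$. The probability that at least $Bi$ objects do so is at most
\[
\binom{n}{Bi}\Bigl(\frac{Ki}{N}\Bigr)^{2Bi}\le\Bigl(\frac{eK^2ni}{N^2}\Bigr)^{Bi}
\le\bigl(2eK^2n^{-\theta}\bigr)^{Bi}.
\]
There are at most $N^i$ such sets, and $N(2eK^2n^{-\theta})^B=O(1/n)$. Summing over $i\ge1$ shows that,
with probability $1-o(1)$, this happens for no set. The left-hand side of~\eqref{eq:plaus} is then at
most $(K-1)B|I|$, so~\eqref{eq:plaus} holds.

\smallskip\noindent\emph{Step 2: $f(Z)$ contains many attributes of each block.}
Let $h_v$ be the number of objects of $Z$ that choose block $v$. It is binomial, of mean at most
$\bar h=(1-3\gamma)K\ln W$. The probability that $h_v>(1+\gamma)\bar h$ is at most
$e^{-\gamma^2\bar h/3}$, which is at most $n^{-2}$ when $C$ is large.

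Condition on $Z$ and on the lists of blocks, and assume that $h_v\le(1+\gamma)\bar h$ for all $v$ and that
the conclusions of Step~1 hold. The attributes of block $v$ belong to $f(Z)$ independently, each with
probability
\[
(1-1/K)^{h_v}\ge e^{-h_v/(K-1)}\ge W^{-(1+\gamma)^2(1-3\gamma)}\ge W^{\gamma-1}.
\]
Since $W^\gamma\ge n^{2\tau}$, with probability $1-o(1)$ every block has at least $n^{2\tau-1}$
attributes in $f(Z)$.

Membership in $f(Z)$ depends only on the labels of objects of $Z$. Given these labels, the vectors
$(\varphi_a(o))_{o\in V_v}$, for the attributes $a\in f(Z)$ of block $v$, are thus independent and
uniform. By Prop.~\ref{prop:support} and a union bound, with probability $1-o(1)$ they support a
$(\tau-1)$-wise uniform distribution $\mu_v$ for every $v$. In particular every label occurs at every
$o\in V_v$. So each object of $V$ is excluded by some attribute of $f(Z)$, and $Z$ is closed.

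\smallskip\noindent\emph{Step 3: $f(Z)$ is accepted.}
Apply Prop.~\ref{prop:kmow} with $\Omega=\ZZ_K$. For each $v$ and each $\pi\in\mathrm{supp}(\mu_v)$,
select one attribute $a\in f(Z)$ of block $v$ whose vector is $\pi$, and substitute
\[
y_a=\prod_{o\in V_v}\xi_{o,\pi(o)} .
\]
Substitute $y_a=0$ for the other attributes. The identities of Prop.~\ref{prop:kmow} give $y_a^2=y_a$.
They also show that the $y_a$ of each block sum to $1$, so $\sum_ay_a=k$. If $v$ is the $t$-th block of
$o\in V$, they give
\[
\sum_{\substack{a\text{ in block }v\\ a\text{ excludes }o}}y_a
=\xi_{o,t}\sum_{a\text{ in block }v}y_a=\xi_{o,t}.
\]
Summing over $t$ shows that the covering condition for $o$ holds with equality.

The substitution multiplies degrees by $O(n^{1/3-\theta})$. Polynomials of degree $\lceil n^\theta\rceil$
in $y$, and the multiples of the above identities that we need, thus have degree $O(n^{1/3})$ in $\xi$.
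This is below $\lfloor r/6\rfloor$. We obtain a pseudo-expectation of degree $\lceil n^\theta\rceil$ that
satisfies~\eqref{eq:ip} for $X=f(Z)$.

\smallskip\noindent\emph{Step 4: counting.}
By averaging, there is a database for which at least half of all sets $Z$ of size $J$ are closed and have
$f(Z)$ accepted. For this database $Q\ge\frac12(n/J)^J$. By~\eqref{eq:binom}, $\ln S\le\sigma$ with
$\sigma=N\ln(eW)=O(n^\beta\log n)$. For large $n$ we have $(1-4\gamma)\sigma\le J\le\sigma$, and therefore
\[
\ln Q\ge(1-5\gamma)\,\sigma\ln(n/\sigma).
\]
Since $\ln(n/\sigma)=(1-\beta-o(1))\ln n$ and $5\gamma<\varepsilon$, Property~\ref{prop:compare}
completes the proof. \qed
\end{proof}

\section{Conclusion}
\label{sec:concl}

Every sum constraint has a polynomial-time good relaxation that accepts at most $R^{1+\ln n}$ closed
itemsets, which fills the gap left in~\cite{jr}. Under the subexponential hypothesis, no polynomial-time
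relaxation achieves an exponent $o(\log n)$, even when it is measured against the number of all
solutions. In terms of $\lambda$, the best exponent then lies between $0.48\lambda$ and
$(1+o(1))\lambda$. Unconditionally, sum-of-squares relaxations of degree $n^\theta$, for any fixed
$\theta<1/3$, do not improve the leading constant~$1$.

These bounds concern relaxations, which judge one closed itemset at a time. They do not apply to a miner
that stores what it has found. For the length constraint, such a miner can build the $R$ closures level
by level, at the price of memory proportional to $R$.

Two questions remain for general polynomial-time relaxations. The first is whether $0.48$ can be raised
to $1-\varepsilon$. The second concerns the number of attributes, which is $2^{n^{\Theta(1)}}$ in part~1
of Theorem~\ref{th:poly}. With polynomially many attributes we have shown that the exponent is unbounded
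under the polynomial hypothesis, but we have proved the logarithmic lower bound only for sum-of-squares
relaxations.

\end{document}
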